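# How Many Models Can Distributionally Robust Optimization Produce?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user of distributionally robust optimization (DRO) must choose a divergence and a radius, and the divergence ranges over an infinite-dimensional class. We ask how many essentially different models these choices can produce. For bounded convex Lipschitz losses, $\exp(\widetilde O(\delta^{-3/2}))$ models contain a $\delta$-minimizer for every $f$-divergence and every radius, whatever the dimension and the data distribution. The exponent $3/2$ is optimal. For strongly convex losses and $n$ observations, the set of all DRO solutions has worst-case metric entropy of order $\min\{\epsilon^{-2},(\epsilon^{-1}\log n)^{2/3}\}$. We deduce the minimax rate for choosing the divergence and radius by validation in mean estimation. For $d$-dimensional data with unit-scale coordinates, about $(d\log^2 n)^{1/3}$ validation points suffice to compete with the best choice.

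## 1 Introduction

Models with small average loss can perform poorly on rare subpopulations and under distributional shift. To guard against this, Duchi and Namkoong [4] propose minimizing

$$
R_{f,\rho}(\theta):=\sup_{Q\ll P}\big\{\mathbb E_Q[\ell(\theta;X)] : D_f(Q\|P)\le\rho\big\},\qquad D_f(Q\|P):=\mathbb E_P\, f\Big(\frac{dQ}{dP}\Big), \tag{1}
$$

over $\theta\in\Theta\subset\mathbb R^d$. Here $P$ is the data distribution or an empirical distribution $\widehat P_n$, the radius $\rho$ is positive, and $f:[0,\infty)\to[0,\infty]$ is closed and convex with $f(1)=0$.

They regard the lack of guidance on $(f,\rho)$ as the main limitation of the method. One of their heuristics fits models for several choices and keeps the one that does best on a small auxiliary sample. They leave its analysis open.

Whether such a search is worthwhile, and how much data it needs, depends on a prior question: *how many different models are there to choose from?* Every bounded reweighting of $P$ lies in some divergence ball, so one might expect the answer to grow without limit with the dimension and the sample size. We show that it does not, and we determine its order.

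We count models in two ways. Call $U\subset\Theta$ a **$\delta$-portfolio** if

$$
\min_{u\in U}R_{f,\rho}(u)\le\min_{\theta\in\Theta}R_{f,\rho}(\theta)+\delta\qquad\text{for all }(f,\rho).
$$

Define the **solution set** by

$$
\mathcal S(P):=\bigcup_{f,\rho}\ \operatorname*{argmin}_{\theta\in\Theta}R_{f,\rho}(\theta).
$$

After some preliminaries (Section 2), we give upper bounds (Section 3) and lower bounds (Section 4) for both. Suppose the losses are convex, $L$-Lipschitz and $[0,M]$-valued on a domain of radius $B$. For small $\delta$, the smallest $\delta$-portfolio has, in the worst case over dimensions and distributions,

$$
\log|U|=\widetilde\Theta\Big(\frac{LB\sqrt M}{\delta^{3/2}}\Big).
$$

For strongly convex losses with parameters of order one, the worst-case entropy of $\mathcal S(\widehat P_n)$ at small scales $\epsilon\ge 1/n$ is, up to constants,

$$
\min\Big\{\frac1{\epsilon^2},\ \Big(\frac{\log n}{\epsilon}\Big)^{2/3}\Big\}.
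$$

A single divergence, with its radius varying freely, yields only $O(\epsilon^{-2})$ models at this scale. Varying $f$ therefore gives exponentially more models than varying $\rho$. The full family is still small enough to search with little data, and Section 5 gives the minimax rate for doing so.

**Related Work.** Statistical analyses of (1) usually fix the uncertainty set and study sampling error [1, 4, 12, 13]. Gotoh, Kim and Lim [8] compare uncertainty sets through their sensitivity as the radius vanishes. We instead fix the distribution and let the uncertainty set vary without restriction.

The closest work concerns portfolios for fair optimization, and we borrow the term from it. For arbitrary sets of nonnegative cost vectors in $\mathbb R^n$, Goel and Meyerson [7] obtain $(1+\epsilon)$-approximate portfolios of size $O(\epsilon^{-1}\log n)$ for top-$k$ norms. Chakrabarty and Swamy [3] obtain size $n^{O(1/\epsilon)}$ for ordered norms. Gupta, Moondra and Singh [10] extend this to all symmetric monotone norms and prove a lower bound of $n^{\Omega(1/\log\log n)}$. An empirical robust risk is such a norm of the loss vector, so these results give $\log|U|=O((M/\delta)\log n)$. We show that for additive error and convex Lipschitz losses the dependence on $n$ disappears. Wegel et al. [17] use covering numbers of a Pareto front to learn new tasks from few samples, an aim related to Section 5.

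Our proofs use several known ideas.

- Bounding a covering number by counting the runs of an algorithm goes back to Maurey; see also Zhang [19].
- The algorithm we count is Güler's accelerated proximal point method [9], with Shalev-Shwartz's dual-free update [14] as its inner loop. Such combinations and their complexity are familiar in finite-sum optimization [15, 18].
- Lemma 4 is related to the entropy-efficient decompositions of Eldan [5].
- The exponent $2/3$ is that of the convex hull of a Lipschitz curve in Hilbert space [2], although our solution sets need not be convex.
- The portfolio lower bound uses the dyadic decomposition from the Rademacher–Menshov inequality.

**Notation.** Norms are Euclidean, and $\Pi_C$ is the projection onto a closed convex set $C$. The covering number $N(S,\epsilon)$ is the least number of closed balls of radius $\epsilon$ that cover $S$. The symbols $\lesssim$ and $\asymp$ hide universal constants, and a tilde also hides logarithmic factors. A *chain* is a family of sets totally ordered by inclusion.

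## 2 Formulation

We use the first assumption below throughout, and the second where stated.

**Assumption A.** The set $\Theta$ is compact, convex and contained in $\{\|\theta\|\le B\}$. The loss is measurable in $x$. For each $x$, the function $\ell(\cdot;x)$ is convex and $L$-Lipschitz on $\Theta$, with values in $[0,M]$.

**Assumption B.** For each $x$, the function $\ell(\cdot;x)$ is $\mu$-strongly convex on $\Theta$.

For $\alpha\in(0,1]$, the conditional value-at-risk of the loss is

$$
F_\alpha(\theta):=\sup\big\{\mathbb E_P[w\,\ell(\theta;X)] : 0\le w\le1/\alpha,\ \mathbb E_P w=1\big\}.
$$

It is nonincreasing in $\alpha$ and inherits from $\ell$ the properties in Assumptions A and B. For a probability measure $\nu$ on $(0,1]$, let $F_\nu:=\int F_\alpha\,d\nu(\alpha)$. We recall the Kusuoka representation [11, 16].

**Lemma 1.** *For each $(f,\rho)$ there is a nonempty convex set $\mathcal M$ of probability measures on $(0,1]$ such that $R_{f,\rho}=\sup_{\nu\in\mathcal M}F_\nu$.*

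Conversely, any weighting that is ordered like the losses is a worst case for some divergence. This supplies the divergences in our lower bounds.

**Lemma 2.** *Let $P$ have finite support, let $w\ge0$ have $\mathbb E_Pw=1$, and let $\theta_0$ minimize $\mathbb E_P[w\,\ell(\cdot;X)]$ over $\Theta$. Suppose that $w(x)<w(x')$ implies $\ell(\theta_0;x)\le\ell(\theta_0;x')$. Then some $(f,\rho)$ satisfies*

$$
R_{f,\rho}(\theta)\ge\mathbb E_P[w\,\ell(\theta;X)]\quad\text{for all }\theta\in\Theta,
$$

*with equality at $\theta_0$. In particular, $\theta_0\in\mathcal S(P)$.*

As a baseline, one divergence produces few models.

**Proposition 1.** *Fix $f$. A set of at most $\lceil M/\delta\rceil$ models contains a $\delta$-minimizer of $R_{f,\rho}$ for every $\rho>0$. Under Assumption B, the minimizers for all $\rho>0$ are covered by $\lceil 2M/(\mu\epsilon^2)\rceil$ balls of radius $\epsilon$.*

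Appendix A proves these three statements.

Our upper bounds rest on one observation: the infinitely many objectives $F_\alpha$ reduce to finitely many chains of convex sets. Fix $h>0$ and let $K=\lceil M/h\rceil$. For $1\le k\le K$, define

$$
C_k(\theta):=\{u\in\Theta : F_\alpha(u)\le kh\ \text{ for every }\alpha\text{ with }F_\alpha(\theta)\le kh\}. \tag{2}
$$

This set is closed and convex, and it contains $\theta$. The index sets $\{\alpha:F_\alpha(\theta)\le kh\}$ are upper intervals of $(0,1]$. Hence $\{C_k(\theta):\theta\in\Theta\}$ is a chain for each $k$.

Let $k(\alpha,\theta)$ be the least $k\ge1$ with $F_\alpha(\theta)\le kh$. Projecting $u\in\Theta$ onto the corresponding set gives

$$
F_\alpha(u)-F_\alpha(\theta)\le h+L\operatorname{dist}\big(u,C_{k(\alpha,\theta)}(\theta)\big). \tag{3}
$$

### 2.1 Examples

**Example 1 (Linear prediction).** The hinge, absolute and logistic losses used in [4] satisfy Assumption A when the data and parameters are bounded. A ridge penalty can be moved inside the supremum in (1), so their penalized versions also satisfy Assumption B.

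**Example 2 (Mean estimation).** Let $\ell(\theta;x)=\frac12\|\theta-x\|^2$, with both $\Theta$ and the sample space equal to the ball of radius $B$. Then $\mu=1$, $L=2B$ and $M=2B^2$. This is the loss in the latent mixture problem of [4, Example 4].

## 3 Covering Guarantees

Our first theorem holds for every distribution $P$ and every dimension. It gives more than a portfolio, because one model $u$ replaces $\theta$ for all uncertainty sets at once.

**Theorem 1.** *Let Assumption A hold and let $0<\delta\le M$. There is a set $U\subset\Theta$ with*

$$
\log|U|\lesssim\Big(\frac M\delta+\frac{LB\sqrt M}{\delta^{3/2}}\Big)\log^2\Big(2+\frac{M+LB}\delta\Big)
$$

*such that for every $\theta\in\Theta$, some $u\in U$ satisfies*

$$
R_{f,\rho}(u)\le R_{f,\rho}(\theta)+\delta\qquad\text{for all }(f,\rho).
$$

See Section B.1 for the proof.

It matters that the theorem compares worst cases. Take $\ell(\theta;x)=1+\langle x,\theta\rangle$ on the unit ball, with $P$ uniform on the sphere. Requiring $\mathbb E_Q\ell(u;X)\le\mathbb E_Q\ell(\theta;X)+\delta$ for each individual $Q\ll P$ forces $\|u-\theta\|\le\delta$. That would take at least $\delta^{-d}$ models.

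By (3), Theorem 1 reduces to the following geometric statement.

**Proposition 2.** *Let $\mathcal C_1,\dots,\mathcal C_K$ be chains of nonempty closed convex subsets of the unit ball in $\mathbb R^d$, and let $0<\tau\le1$. There is a set $U\subset\mathbb R^d$ with*

$$
\log|U|\lesssim\big(K+\sqrt K/\tau\big)\log^2(2K/\tau)
$$

*such that whenever $C_1\in\mathcal C_1,\dots,C_K\in\mathcal C_K$ have a common point, some $u\in U$ is within $\tau$ of every $C_k$.*

The proof is in Section B.2. An accelerated method finds such a point with about $K+\sqrt K/\tau$ projections. A projection onto an unknown member of a chain can be described in logarithmically many bits, however long the chain is. The method therefore has few possible runs.

Under strong convexity we can cover the solutions themselves.

**Theorem 2.** *Let Assumptions A and B hold. For every $P$ and every $\epsilon>0$,*

$$
\log N(\mathcal S(P),\epsilon)\lesssim\Big(\frac{L^2}{\mu^2}+\frac M\mu\Big)\frac1{\epsilon^2}. \tag{4}
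$$

*For every empirical distribution on $n\ge3$ points, we also have*

$$
\log N(\mathcal S(\widehat P_n),\epsilon)\lesssim\Big(\frac{L\log n}{\mu\epsilon}\Big)^{2/3}. \tag{5}
$$

See Section B.3 for the proof. For comparison, arbitrary reweighting in Example 2 produces the whole convex hull of the data. With $B=1$ and $\epsilon\ge 2n^{-1/2}$ small, that hull can have entropy of order $\epsilon^{-2}\log(n\epsilon^2)$.

## 4 Lower Bounds

### 4.1 Lower bounds on portfolios

Apart from its logarithmic factor, Theorem 1 is optimal in all four parameters when $\delta$ is small.

**Theorem 3.** *There is a universal $c>0$ with the following property. If $0<\delta\le c\min\{M,L^2B^2/M\}$, there is a problem satisfying Assumption A, with affine losses and finitely supported $P$, in which every $\delta$-portfolio has*

$$
\log|U|\gtrsim\frac{LB\sqrt M}{\delta^{3/2}}.
$$

See Section C.1 for the proof.

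### 4.2 Lower bounds on the solution set

Both regimes of Theorem 2 already occur in mean estimation, because the solution set can contain a large cube.

**Lemma 3.** *In Example 2, let $D$ be an integer with $1\le D\le n^{3/4}/4$, and let $d\ge2D+1$. There is a sample of size $n$ for which $\mathcal S(\widehat P_n)$ contains an isometric copy of $[-s_D,s_D]^D$, where*

$$
s_D=\frac B{96}\min\Big\{\frac1D,\frac{\log n}{D^2}\Big\}.
$$

**Theorem 4.** *In Example 2, if $B/n\le\epsilon\le B/480$, then*

$$
\sup_{d,\ X_1,\dots,X_n}\log N(\mathcal S(\widehat P_n),\epsilon)\ \asymp\ \Psi(\epsilon):=\min\Big\{\frac{B^2}{\epsilon^2},\Big(\frac{B\log n}\epsilon\Big)^{2/3}\Big\}.
$$

Sections C.2 and C.3 contain the proofs.

It follows that no short list of divergences can stand in for the rest. Suppose a list, with each member used at every radius, reproduces all of $\mathcal S(\widehat P_n)$ to accuracy $\epsilon/2$. By Proposition 1 and Theorem 4, on some sample the list must have at least $e^{c\Psi(\epsilon)}/\lceil16B^2/\epsilon^2\rceil$ members, for a universal $c>0$.

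## 5 Validation and choice of uncertainty set

We now analyze the auxiliary-data heuristic of [4, Section 3] in Example 2. Fix the training sample. We observe independent $Y_1,\dots,Y_m\sim\mathsf N(\vartheta,\sigma^2I_d)$ from a subpopulation, and we want a model as close to $\vartheta$ as the best choice of $(f,\rho)$ would give. The minimax regret is

$$
\mathfrak M:=\sup_{X_1,\dots,X_n}\ \inf_{\widehat\theta}\ \sup_{\vartheta\in\mathbb R^d}\Big\{\mathbb E\|\widehat\theta-\vartheta\|-\operatorname{dist}\big(\vartheta,\mathcal S(\widehat P_n)\big)\Big\},
$$

where $\widehat\theta$ may be any measurable function of the two samples.

**Theorem 5.** *Let $n,d\ge3$ and $\sigma_m=\sigma/\sqrt m$. If $B/n\le\sigma_m\le B/96$, then*

$$
\mathfrak M\asymp r:=\min\Big\{\sigma_m\sqrt d,\ \ (B\sigma_m)^{1/2},\ \ (B\log n)^{1/4}\sigma_m^{3/4}\Big\}.
$$

*The upper bound holds for every $\sigma_m>0$. It is attained by minimizing the validation loss over a finite grid of pairs $(f,\rho)$ that depends only on the training sample and $r$.*

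See Appendix D for the proof.

For data with unit-scale coordinates, take $\sigma=1$ and $B\asymp\sqrt d$. The last term is then of order $(d\log^2n/m^3)^{1/8}$. Thus $m\gg(d\log^2n)^{1/3}$ auxiliary points suffice to compete with every divergence at every radius. The auxiliary sample mean needs $m\gg d$ to be accurate.

## 6 Discussion and further work

For bounded convex Lipschitz losses, the choice of divergence has bounded complexity at each resolution, regardless of the dimension or the amount of data. In mean estimation, this makes validation over all divergences statistically cheap. Several questions remain.

Theorems 1 and 3 differ by a squared logarithm, which we have not removed. The distribution in Theorem 3 also has extremely rare atoms, so that theorem does not determine the best portfolio size for each fixed $n$.

Our bounds concern information rather than computation. The grid in Theorem 5 can be exponentially large, and we do not know whether its guarantee can be attained in polynomial time.

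Finally, Theorem 4 shows that Theorem 2 is sharp when $M\asymp L^2/\mu$. The optimal entropy for other ratios is open, as are minimax validation rates beyond mean estimation.

## A Proof of Formulation Results

### A.1 Proof of Lemma 1

Let $Z=\ell(\theta;X)$, and let a star denote nonincreasing rearrangement on $(0,1)$. Then $F_\alpha(\theta)=\alpha^{-1}\int_0^\alpha Z^*$. Up to null sets, the nonincreasing probability densities on $(0,1)$ are exactly the functions

$$
\varphi_\nu(s)=\int\alpha^{-1}\mathbf 1\{s<\alpha\}\,d\nu(\alpha),
$$

and $F_\nu(\theta)=\int_0^1\varphi_\nu Z^*$. The set $\mathcal M=\{\nu:\int_0^1 f(\varphi_\nu)\le\rho\}$ is convex and contains the point mass at $1$.

If the density $w$ is feasible in (1), then $w^*=\varphi_\nu$ for some $\nu\in\mathcal M$. The Hardy–Littlewood inequality gives $\mathbb E[wZ]\le F_\nu(\theta)$.

Conversely, enlarge the probability space so that $Z=Z^*(W)$ with $W$ uniform on $(0,1)$. For $\nu\in\mathcal M$, the density $w=\mathbb E[\varphi_\nu(W)\mid X]$ is feasible by Jensen's inequality, and $\mathbb E[wZ]=F_\nu(\theta)$. ∎

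### A.2 Proof of Lemma 2

Work on the support of $P$. Let $z=\ell(\theta_0;\cdot)$ and $I=[\min w,\max w]$, so that $1\in I$. For $t\in I$, define

$$
g(t)=\max\{z(x):w(x)\le t\},\qquad f(t)=\int_1^t\big(g(s)-g(1)\big)\,ds.
$$

Set $f=\infty$ outside $I$. Since $g$ is nondecreasing, $f$ is closed, convex and nonnegative, with $f(1)=0$.

We have $g(t)\le z(x)$ for $t<w(x)$ by hypothesis, and $g(t)\ge z(x)$ for $t\ge w(x)$ by definition. Hence

$$
f(t)-f(w(x))\ge\big(z(x)-g(1)\big)\big(t-w(x)\big)\qquad\text{for all }t\ge0.
$$

Every density $w'$ with $\mathbb Ef(w')\le\mathbb Ef(w)$ therefore satisfies $\mathbb E[w'z]\le\mathbb E[wz]$.

Take $\rho=\mathbb Ef(w)$ if this is positive. Otherwise $f$ vanishes at both ends of $I$, and hence on $I$. Every density of finite divergence then has divergence zero, so any $\rho>0$ will do. In both cases $w$ is feasible in (1) and attains the supremum at $\theta_0$. ∎

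### A.3 Proof of Proposition 1

Fix an integer $1\le j\le\lceil M/\delta\rceil$. The sets $\{\theta:R_{f,\rho}(\theta)\le j\delta\}$, $\rho>0$, are compact and nested. The nonempty ones therefore share a point $u_j$.

Given $\rho$, take the least $j\ge1$ with $\min R_{f,\rho}\le j\delta$. Then $u_j$ is a $\delta$-minimizer. Under Assumption B, it is within $\sqrt{2\delta/\mu}$ of the minimizer, and we take $\delta=\mu\epsilon^2/2$. ∎

## B Proof of Upper Bounds

### B.1 Proof of Theorem 1

Use the chains (2) with $h=\delta/2$, so that $K\le3M/\delta$. Rescale by $B$ and apply Proposition 2 with $\tau=\min\{1,\delta/(2LB)\}$. Scale the resulting points back and project them onto $\Theta$. The projection does not increase their distance to any subset of $\Theta$.

For each $\theta$, the sets $C_1(\theta),\dots,C_K(\theta)$ all contain $\theta$. Some $u\in U$ is therefore within $\delta/(2L)$ of each. By (3), $F_\alpha(u)\le F_\alpha(\theta)+\delta$ for all $\alpha$, and Lemma 1 completes the proof. ∎

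### B.2 Proof of Proposition 2

Call $(C_1,\dots,C_K)\in\prod_k\mathcal C_k$ *feasible* if its members have a common point $\theta$. For a feasible tuple, define

$$
\Phi(x)=\frac K2\max_k\operatorname{dist}^2(x,C_k),\qquad \operatorname{prox}(y)=\operatorname*{argmin}_x\Big\{\Phi(x)+\frac12\|x-y\|^2\Big\}.
$$

The function $\Phi$ is convex and $\Phi(\theta)=0$. We construct finite trees that depend only on the chains. We then show that for each feasible tuple, some path in the tree approximately minimizes $\Phi$.

**Step 1: Describing a projection.** If $C'\subset C$ are closed and convex, the projection inequality for $C$ gives

$$
\|\Pi_Cx-\Pi_{C'}x\|^2\le\operatorname{dist}^2(x,C')-\operatorname{dist}^2(x,C).
$$

Let $\|x\|\le15$, so that all these distances are at most $16$. Within each chain, group the sets by their squared distance from $x$, using intervals of length $\zeta^2/4$. Projections in the same group differ by at most $\zeta/2$. Also discretize $b\in[0,1]$ with mesh $\zeta/32$. This shows that

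$$
\Big\{b(x-\Pi_Cx) : b\in[0,1],\ C\in\textstyle\bigcup_k\mathcal C_k\Big\}
$$

has a $\zeta$-cover $\mathcal G(x)$ with at most $K(1+32/\zeta)^3$ points. Fix one such cover for each $x$.

**Step 2: Describing a proximal step.** Let $\|y\|\le4$ and $0<\xi\le1$. We construct a set $\mathcal N(y)$ with

$$
\log|\mathcal N(y)|\lesssim K\log^2(2K/\xi) \tag{6}
$$

that contains a point within $\xi$ of $\operatorname{prox}(y)$ for every feasible tuple.

Put $q=2K$ and $\zeta=\xi/(8q)$. A node of the tree is a list of vectors $(v_1,\dots,v_q)$, with associated point $x=y-\sum_iv_i$. The root is the zero list. If $\|x\|\le15$, we form the children by choosing $i\le q$ and $g\in\mathcal G(x)$, and replacing $v_i$ with $(v_i+g)/2$. Let $\mathcal N(y)$ consist of the associated points at depth $\lceil4q\log(10/\xi)\rceil$. Step 1 gives (6).

Fix a feasible tuple and let $x^*=\operatorname{prox}(y)$. By the formula for the subdifferential of a maximum,

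$$
y-x^*=\sum_k\lambda_k\,(x^*-\Pi_{C_k}x^*),\qquad \lambda_k\ge0,\quad\sum_k\lambda_k=K.
$$

Split each positive $\lambda_k$ into $\lceil\lambda_k\rceil$ equal parts, and pad with zeros. This gives $q$ maps

$$
g_i(x)=b_i\,(x-\Pi_{C_{k(i)}}x),\qquad b_i\in[0,1],\quad\sum_ib_i=K,
$$

such that $x^*=y-\sum_iv_i^*$, where $v_i^*=g_i(x^*)$.

Define the energy of a node by

$$
\mathcal E=\|x-x^*\|^2+\sum_i\|v_i-v_i^*\|^2.
$$

At the root, $\mathcal E\le\|y-x^*\|^2+2\Phi(x^*)\le\|y-\theta\|^2\le25$.

At any node, write $e_i=v_i-v_i^*$, $e=\sum_ie_i=x^*-x$ and $d_i=g_i(x)-v_i^*$. The map $I-\Pi_C$ is firmly nonexpansive and $b_i\le1$, so $\langle e,d_i\rangle\le-\|d_i\|^2$. The exact update of coordinate $i$, with $g=g_i(x)$, changes the energy by

$$
\tfrac12\|d_i\|^2-\tfrac12\|e_i\|^2+\langle e,d_i-e_i\rangle\ \le\ -\tfrac12\|e_i\|^2-\langle e,e_i\rangle .
$$

The right side sums over $i$ to at most $-\mathcal E/2$. Some exact update therefore multiplies $\mathcal E$ by at most $1-1/(2q)$.

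Replacing $g_i(x)$ with its approximation in $\mathcal G(x)$ moves each of $v_i$ and $x$ by at most $\zeta/2$. Hence, provided $\|x\|\le15$, some child has energy $\mathcal E'$ with

$$
\sqrt{\mathcal E'}\le\Big(1-\frac1{4q}\Big)\sqrt{\mathcal E}+\zeta.
$$

Following such children gives $\sqrt{\mathcal E}\le5e^{-t/(4q)}+\xi/2$ at depth $t$. Along this path,

$$
\|x\|\le\|y\|+\|y-x^*\|+\sqrt{\mathcal E}\le15,
$$

so the path can always be continued. At the final depth, $\|x-x^*\|\le\xi$.

**Step 3: Acceleration.** Set

$$
T=\Big\lceil\frac4{\tau\sqrt K}\Big\rceil,\qquad\xi=\frac1{T^2\sqrt K},\qquad a_t=\frac t2,\qquad A_t=\frac{t(t+1)}4.
$$

Then $A_t=A_{t-1}+a_t$ and $a_t^2\le A_t$.

Build a second tree, whose nodes are pairs $(x,z)$ and whose root is $(0,0)$. At a node of depth $t-1$, let $y=(A_{t-1}x+a_tz)/A_t$. If $\|y\|\le4$, its children are the pairs

$$
(x',z')=\big(x',\ z-a_t(y-x')\big),\qquad x'\in\mathcal N(y).
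$$

Let $U$ consist of the first components at depth $T$. By (6), $\log|U|\lesssim TK\log^2(2K/\xi)$, which gives the claimed size.

Fix a feasible tuple, and define

$$
V_t(x,z)=\Big(KA_t\max_k\operatorname{dist}^2(x,C_k)+\|z-\theta\|^2\Big)^{1/2}=\big(2A_t\Phi(x)+\|z-\theta\|^2\big)^{1/2}.
$$

Suppose first that $x'=\operatorname{prox}(y)$ exactly. Then $g=y-x'$ lies in $\partial\Phi(x')$. The subgradient inequalities toward $x$ and $\theta$, with weights $A_{t-1}$ and $a_t$, give

$$
A_t\Phi(x')\le A_{t-1}\Phi(x)+a_t\langle g,z-\theta\rangle-A_t\|g\|^2.
$$

We also have

$$
\|z'-\theta\|^2=\|z-\theta\|^2-2a_t\langle g,z-\theta\rangle+a_t^2\|g\|^2.
$$

Together these yield $V_t(x',z')\le V_{t-1}(x,z)$.

Now move $x'$ by at most $\xi$ to a point of $\mathcal N(y)$, and update $z'$ accordingly. By the triangle inequality, $V_t$ increases by at most

$$
\xi\,(KA_t+a_t^2)^{1/2}\le\xi T\sqrt K=1/T.
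$$

Since $V_0=\|\theta\|\le1$, we obtain a path on which $V_t\le1+t/T\le2$. For $t\ge1$ this implies $\|z\|\le3$ and $\|x\|\le1+2\sqrt2<4$. Thus $\|y\|\le4$ at every step, and the path reaches depth $T$. There,

$$
\max_k\operatorname{dist}(x,C_k)\le\frac2{\sqrt{KA_T}}\le\frac4{T\sqrt K}\le\tau.\qquad∎
$$

### B.3 Proof of Theorem 2

For a nonempty finite set $A\subset\mathbb R^d$, let $\mathbb E_A$ denote the average over $\theta\in A$. Write $\bar\theta_A=\mathbb E_A\theta$ and $\operatorname{Var}(A)=\mathbb E_A\|\theta-\bar\theta_A\|^2$. Both bounds use the following lemma.

**Lemma 4.** *Let $V\subset\mathbb R^d$ be finite and nonempty, and let $\gamma>0$. There is a nonempty $A\subset V$ with $\log(|V|/|A|)\le\operatorname{Var}(V)/\gamma$ and the following properties.*

*(a) If $\{C(\theta)\}_{\theta\in A}$ is a chain of convex sets with $\theta\in C(\theta)$, then $\mathbb E_A\operatorname{dist}(\bar\theta_A,C(\theta))\le\sqrt{2\gamma}$.*

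*(b) For every vector $g$, we have $\mathbb E_A|\langle g,\theta-\bar\theta_A\rangle|\le2\sqrt\gamma\,\|g\|$.*

*Proof.* Choose $A$ to minimize $\operatorname{Var}(A)-\gamma\log|A|$. Comparison with $V$ gives the size bound.

Let $A'\subset A$ have relative size $s\in(0,1)$. The variance decomposition and the minimality of $A$ give

$$
\begin{aligned}
s\|\bar\theta_{A'}-\bar\theta_A\|^2&\le\operatorname{Var}(A)-s\operatorname{Var}(A')-(1-s)\operatorname{Var}(A\setminus A')\\
&\le\gamma\Big(s\log\frac1s+(1-s)\log\frac1{1-s}\Big).
\end{aligned}
$$

Since $(1-s)\log\frac1{1-s}\le s$, we obtain

$$
\|\bar\theta_{A'}-\bar\theta_A\|^2\le\gamma\log(e/s), \tag{7}
$$

which also holds for $s=1$.

For (a), order $A$ so that $C(\theta_1)\subset\dots\subset C(\theta_{|A|})$. The mean of the first $j$ points lies in $C(\theta_j)$. By (7),

$$
\mathbb E_A\operatorname{dist}^2(\bar\theta_A,C(\theta))\le\frac\gamma{|A|}\sum_{j=1}^{|A|}\log\frac{e|A|}j\le2\gamma.
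$$

For (b), let $A'$ be the set where the inner product is positive. If it is empty, the average is zero. Otherwise the average equals $2s\langle g,\bar\theta_{A'}-\bar\theta_A\rangle$. Now apply (7) and $s^2\log(e/s)\le1$. ∎

**Reduction to local packings.** Let $\theta_\nu$ minimize $F_\nu$, and let $\mathcal S_0$ be the set of all such points. The function $F_\nu(\theta)$ is affine in $\nu$, and it is continuous and convex on the compact convex set $\Theta$. Fan's minimax theorem [6] therefore gives

$$
\min_\Theta R_{f,\rho}=\sup_{\nu\in\mathcal M}\min_\Theta F_\nu.
$$

If $\theta$ minimizes $R_{f,\rho}$ and $\nu\in\mathcal M$, then

$$
\frac\mu2\|\theta-\theta_\nu\|^2\le F_\nu(\theta)-F_\nu(\theta_\nu)\le\min_\Theta R_{f,\rho}-\min_\Theta F_\nu.
$$

Thus $\mathcal S(P)$ lies in the closure of $\mathcal S_0$, and it suffices to cover $\mathcal S_0$.

A $\mu$-strongly convex function can be $L$-Lipschitz only on a convex set of diameter at most $r_0=2L/\mu$. Let $r\le r_0$. Let $V\subset\mathcal S_0$ be a finite set in a ball of radius $r$, with pairwise distances greater than $r/2$. We will bound $\log|V|$ by the right sides of (4) and (5), with $r$ in place of $\epsilon$.

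This suffices. A maximal such $V$ covers the part of $\mathcal S_0$ in that ball at radius $r/2$. Iterating over $r=2^{-j}r_0>\epsilon$ gives a geometric series dominated by its last term.

For each $\theta\in V$, fix a measure $\nu_\theta$ such that $\theta$ minimizes $F_{\nu_\theta}$. Then

$$
\frac\mu2\|u-\theta\|^2\le\int\big(F_\alpha(u)-F_\alpha(\theta)\big)\,d\nu_\theta(\alpha)\qquad\text{for all }u\in\Theta. \tag{8}
$$

Every nonempty subset of $V$ has variance at most $r^2$. The variance is half the mean squared distance between two independent points, so

$$
A\subset V,\ |A|\ge2\quad\Longrightarrow\quad\operatorname{Var}(A)>r^2/16. \tag{9}
$$

**Proof of (4).** Use the chains (2) with $h=\mu r^2/64$. For $\theta\in V$, record the integers

$$
\pi_k=\big\lceil K\,\nu_\theta\{\alpha:k(\alpha,\theta)=k\}\big\rceil,\qquad1\le k\le K.
$$

Their sum is at most $2K$, so there are at most $\binom{3K}K\le8^K$ possible records. Choose $V'\subset V$ with a common record and $|V'|\ge8^{-K}|V|$.

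Apply Lemma 4 to $V'$ with $\gamma=h^2/(8L^2)$. Take $u=\bar\theta_A$ in (8), apply (3), and average over $A$. Part (a) gives

$$
\frac\mu2\operatorname{Var}(A)\le h+L\sum_k\frac{\pi_k}K\,\mathbb E_A\operatorname{dist}\big(\bar\theta_A,C_k(\theta)\big)\le h+2L\sqrt{2\gamma}=2h.
$$

Thus $\operatorname{Var}(A)\le r^2/16$, and (9) forces $|A|=1$. Since $r\le2L/\mu$, we conclude that

$$
\log|V|\le K\log8+\frac{r^2}\gamma\lesssim\frac M{\mu r^2}+\frac{L^2}{\mu^2r^2}.
$$

**Proof of (5).** Let $\Lambda=\log n$, and now let $K\ge1$ be a free integer parameter. We have $F_\alpha=F_{1/n}$ for $\alpha\le1/n$, so we may take each $\nu_\theta$ to be supported on $[1/n,1]$. Define the nonincreasing function

$$
G_\theta(t)=\nu_\theta\{\alpha:\alpha<e^{-t}\},\qquad0\le t\le\Lambda.
$$

Record the integers $\pi_j=\lfloor KG_\theta(j\Lambda/K)\rfloor$ for $0\le j\le K$. There are at most $\binom{2K+1}{K+1}\le8^K$ records. Again choose $V'$ with a common record and $|V'|\ge8^{-K}|V|$.

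On the $j$th grid interval, set $G_-=\pi_j/K$ and $G_+=(\pi_{j-1}+1)/K$. Then

$$
G_-\le G_\theta\le G_+\quad\text{for all }\theta\in V',\qquad\int_0^\Lambda(G_+-G_-)\le\frac{2\Lambda}K. \tag{10}
$$

Apply Lemma 4 to $V'$ with $\sqrt\gamma=\mu r^2K/(256L\Lambda)$. Order the sample so that $\ell(\bar\theta_A;X_i)$ is nonincreasing in $i$. Choose subgradients $g_i$ of these losses at $\bar\theta_A$ with $\|g_i\|\le L$. They exist because each loss has an $L$-Lipschitz convex extension to $\mathbb R^d$. Define

$$
\psi(t)=e^t\int_0^{e^{-t}}g_{\lceil ns\rceil}\,ds.
$$

The weights in this average attain the supremum defining $F_{e^{-t}}(\bar\theta_A)$. Hence $\psi(t)$ is a subgradient of $F_{e^{-t}}$ at $\bar\theta_A$. The curve $\psi$ is absolutely continuous with $\psi'(t)=\psi(t)-g_{\lceil ne^{-t}\rceil}$, so $\|\psi'\|\le2L$ almost everywhere.

By (8) and Fubini's theorem, each $\theta\in A$ satisfies

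$$
\begin{aligned}
\frac\mu2\|\bar\theta_A-\theta\|^2&\le\Big\langle\psi(0)+\int_0^\Lambda G_\theta\psi',\ \bar\theta_A-\theta\Big\rangle\\
&\le\Big\langle\psi(0)+\int_0^\Lambda G_-\psi',\ \bar\theta_A-\theta\Big\rangle+\int_0^\Lambda(G_+-G_-)\,\big|\langle\psi',\bar\theta_A-\theta\rangle\big|.
\end{aligned}
$$

The first term averages to zero over $A$. Part (b) and (10) then give

$$
\frac\mu2\operatorname{Var}(A)\le\frac{8L\Lambda\sqrt\gamma}K=\frac{\mu r^2}{32}.
$$

Again (9) forces $|A|=1$, so

$$
\log|V|\le K\log8+\frac{r^2}\gamma\lesssim K+\frac1{K^2}\Big(\frac{L\Lambda}{\mu r}\Big)^2.
$$

Take $K=\lceil(L\Lambda/(\mu r))^{2/3}\rceil$, noting that $L\Lambda/(\mu r)\ge1/2$. ∎

## C Proof of Lower Bounds

### C.1 Proof of Theorem 3

Set

$$
D=\Big\lfloor\frac M{32\delta}\Big\rfloor,\qquad h=\frac M{2D}\ge16\delta,\qquad J=\Big\lfloor\frac{LB}{h\sqrt D}\Big\rfloor-1.
$$

If $c$ is small enough, then $D\asymp M/\delta$ and $6\le J\asymp LB/\sqrt{M\delta}$.

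**The parameter set.** Let $p=(p_1,\dots,p_D)$ range over tuples of probability distributions on $\Omega=\{1,\dots,2^J\}$. Index the coordinates by pairs $(b,I)$, where $b\le D$ and $I$ is a dyadic interval of $\Omega$. Define

$$
\theta(p)_{b,I}=\frac{B\,p_b(I)}{\sqrt{D(J+1)}}.
$$

Let $\Theta$ be the image of this injective linear map. There are $J+1$ dyadic levels, and $\sum_Ip_b(I)^2\le1$ on each. Hence $\|\theta(p)\|\le B$.

Any initial or final segment $S$ of $\Omega$ is a disjoint union of at most $J+1$ dyadic intervals. Thus $p_b(S)$ is a linear function of $\theta(p)$ with Lipschitz constant at most $(J+1)\sqrt D/B\le L/h$.

**The losses.** The sample points are triples $(b,j,\pm)$ with $b\le D$ and $j\in\Omega$. Set

$$
\begin{aligned}
\ell(\theta(p);(b,j,-))&=h\big(2b-2+p_b\{i:i<j\}\big),\\
\ell(\theta(p);(b,j,+))&=h\big(2b-1+p_b\{i:i>j\}\big).
\end{aligned}
$$

These losses are affine, $L$-Lipschitz and $[0,M]$-valued. Order the points first by $b$, and within a block as

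$$
(b,1,-),\dots,(b,2^J,-),(b,2^J,+),\dots,(b,1,+).
$$

For every $\theta\in\Theta$, the loss is nondecreasing along this order.

**The distribution.** Let $P$ give the $t$th point mass proportional to $(\delta/M)^t$. Let $P_x$ be $P$ conditioned on $x$ and the points after it. Then $P_x(\{x\})\ge1-\delta/M$, so

$$
0\le\mathbb E_{P_x}\ell(\theta;X)-\ell(\theta;x)\le\delta.
$$

For $v\in\Omega^D$, define

$$
Q_v=\frac1{2D}\sum_b\big(P_{(b,v_b,-)}+P_{(b,v_b,+)}\big),\qquad s_v(p)=\frac1D\sum_bp_b(v_b).
$$

The losses at $(b,v_b,-)$ and $(b,v_b,+)$ sum to $h(4b-2-p_b(v_b))$. Averaging over $b$ gives

$$
0\le\mathbb E_{Q_v}\ell(\theta(p);X)-\Big(\frac M2-\frac h2s_v(p)\Big)\le\delta. \tag{11}
$$

**Counting.** The density $dQ_v/dP$ is nondecreasing along the order. Lemma 2 therefore gives a pair $(f_v,\rho_v)$ whose robust risk dominates $\mathbb E_{Q_v}\ell(\cdot;X)$ and has the same minimum.

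By (11), this minimum is at most $M/2-h/2+\delta$. Every $\delta$-minimizer $\theta(p)$ of $R_{f_v,\rho_v}$ consequently has

$$
s_v(p)\ge1-4\delta/h\ge3/4.
$$

In particular, $p_b(v_b)\ge1/2$ for at least half of the blocks.

Now fix $p$ and draw $v$ uniformly. The events $\{p_b(v_b)\ge1/2\}$ are independent, and each has probability at most $2^{1-J}$. One model is therefore a $\delta$-minimizer for a fraction of the $v$ that is at most

$$
2^D\,(2^{1-J})^{D/2}=2^{-D(J-3)/2}.
$$

Every $\delta$-portfolio thus has $\log_2|U|\ge D(J-3)/2\gtrsim LB\sqrt M/\delta^{3/2}$. ∎

### C.2 Proof of Lemma 3

By scaling, assume $B=1$. Let $q=2D$ and $\kappa=\min\{1,\log n/(8D)\}$, and let $e_0,\dots,e_q$ be orthonormal.

Set $n_{q+1}=0$ and $n_q=2$. For $j<q$, let $n_j$ be the least even integer that is at least $(1+\kappa)n_{j+1}$. Then $n_j\le(1+\kappa)n_{j+1}+2$, so

$$
n_1\le2q\,e^{\kappa q}\le4Dn^{1/4}\le n.
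$$

Also $\lambda_j:=1-n_{j+1}/n_j\ge\kappa/2$. For $1\le j\le q$, define

$$
b_j=\frac\kappa8e_j,\qquad y_j=\frac{b_j-(1-\lambda_j)b_{j+1}}{\lambda_j},
$$

with $b_{q+1}=0$. Then $\|y_j\|\le1/2$.

Group $j$ consists of $n_j-n_{j+1}$ sample points, half at each of $y_j\pm t_je_0$. We choose $t_j$ so that these points have squared norm $\frac14+\frac{3j}{4q}\le1$. The remaining $n-n_1$ points form group $0$ and lie at the origin. Since

$$
(n_j-n_{j+1})y_j=n_jb_j-n_{j+1}b_{j+1},
$$

the uniform distribution $P_j$ on groups $j,\dots,q$ has mean $b_j$.

Let $p$ be any probability vector with $\max_jp_j\le2/q$, and put $Q=\sum_jp_jP_j$. The density $dQ/d\widehat P_n$ is constant on each group and nondecreasing in the group index. The minimizer of $\mathbb E_Q\ell(\cdot;X)$ is $\theta=\frac\kappa8\sum_jp_je_j$, and

$$
|\langle y_j,\theta\rangle|\le\frac{\kappa^2}{64\lambda_j}\cdot\frac2q\le\frac1{16q}.
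$$

The loss of $\theta$ on group $0$ is $\frac12\|\theta\|^2$. On group $j\ge1$ it is

$$
\frac12\|\theta\|^2+\frac18+\frac{3j}{8q}-\langle y_j,\theta\rangle.
$$

The loss therefore increases with the group index, and Lemma 2 gives $\theta\in\mathcal S(\widehat P_n)$.

Finally, take $p_{2i-1}=(1+\omega_i)/q$ and $p_{2i}=(1-\omega_i)/q$ for $\omega\in[-1,1]^D$. The resulting points form a $D$-dimensional cube with half-side $\kappa/(8\sqrt2D)\ge s_D$. ∎

### C.3 Proof of Theorem 4

The upper bound is Theorem 2. For the lower bound, take $D=\lfloor\Psi(480\epsilon)\rfloor$. The assumptions imply $n\ge480$ and $1\le D\asymp\Psi(\epsilon)$. Since $\epsilon\ge B/n$ and $\log n\le8n^{1/8}$,

$$
D\le(n\log n/480)^{2/3}\le n^{3/4}/4.
$$

Lemma 3 therefore applies, and our choice of $D$ gives $s_D\sqrt D\ge5\epsilon$.

A ball of radius $\epsilon$ meets the affine hull of the cube in a set of $D$-dimensional volume at most $(2\pi e\,\epsilon^2/D)^{D/2}\le s_D^D$. The cube has volume $(2s_D)^D$, so covering it takes at least $2^D$ balls. ∎

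## D Proof of Theorem 5

**Upper bound.** Take a minimal $(r/2)$-cover of $\mathcal S(\widehat P_n)$ and choose one solution from each ball. This gives an $r$-cover $G\subset\mathcal S(\widehat P_n)$, each point of which comes from some pair $(f,\rho)$. Theorem 2 gives $\log|G|\lesssim\Psi(r)$.

The validation minimizer $\widehat\theta$ is a point of $G$ nearest to the sample mean $\bar Y$. Let $\theta_0\in G$ be nearest to $\vartheta$, and define

$$
Z=0\vee\max_{\theta\in G\setminus\{\theta_0\}}\frac{\langle\bar Y-\vartheta,\theta-\theta_0\rangle}{\|\theta-\theta_0\|}.
$$

Expanding $\|\widehat\theta-\bar Y\|^2\le\|\theta_0-\bar Y\|^2$ gives

$$
\|\widehat\theta-\vartheta\|^2-\|\theta_0-\vartheta\|^2\le2Z\|\widehat\theta-\theta_0\|\le2Z\big(\|\widehat\theta-\vartheta\|+\|\theta_0-\vartheta\|\big).
$$

Hence

$$
\|\widehat\theta-\vartheta\|\le\operatorname{dist}\big(\vartheta,\mathcal S(\widehat P_n)\big)+r+2Z.
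$$

The Cauchy–Schwarz and Gaussian maximal inequalities give $\mathbb EZ\le\sigma_m\min\{\sqrt d,\sqrt{2\log|G|}\}$. If $r$ equals the first term in its definition, then $\mathbb EZ\le r$. If it equals the second or third, substitution gives $\sigma_m^2\Psi(r)\le r^2$, so $\mathbb EZ\lesssim r$.

**Lower bound.** Take

$$
D=\Big\lfloor\min\Big\{\frac{d-1}2,\ \frac B{96\sigma_m},\ \Big(\frac{B\log n}{96\sigma_m}\Big)^{1/2}\Big\}\Big\rfloor.
$$

The assumptions give $1\le D\le(n\log n/96)^{1/2}\le n^{3/4}/4$. We also have $s_D\ge\sigma_m$ and $\sigma_m\sqrt D\asymp r$. By Lemma 3, some training sample has a copy of $[-\sigma_m,\sigma_m]^D$ inside its solution set.

Draw $\vartheta$ uniformly from the vertices of this cube, so that $\operatorname{dist}(\vartheta,\mathcal S(\widehat P_n))=0$. In the coordinates of the cube, the sufficient statistic $\bar Y$ observes each value $\pm\sigma_m$ with independent $\mathsf N(0,\sigma_m^2)$ noise. Any estimate of a sign is therefore wrong with probability at least $p_0=\mathbb P(\mathsf N(0,1)>1)$.

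Let $H$ count the coordinates in which $\widehat\theta$ has the wrong sign, breaking ties arbitrarily. Then

$$
\|\widehat\theta-\vartheta\|\ge\sigma_m\sqrt H\ge\sigma_mH/\sqrt D.
$$

Taking expectations gives $\mathbb E\|\widehat\theta-\vartheta\|\ge p_0\,\sigma_m\sqrt D\gtrsim r$. ∎
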